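# Mistakes, labels and memory in online active classification of sparse instances

Claude

*Autonomous unpublished manuscript*

**Abstract**
An online active classifier for high-dimensional data must economize on mistakes, labels and memory. We determine the trade-off among them for streams of $T$ instances in $[-1,1]^d$, each with at most $k$ nonzero features, on which some linear classifier with weights in $[-B,B]$ has hinge loss at most $L$. Here $k,B\ge2$ are fixed and $T\ge L+d$. With $Q$ expected labels and $m$ bits of memory between rounds, the minimax expected number of mistakes is of order
$$L+d+\frac{dT}{Q}\left(\frac{d}{\min\{Q,m\}}\right)^{1/(k-1)},$$
up to a factor $(\log d)^{1/(k-1)}$ that disappears when $m\ge Q\log d$. This holds when $Q$ and $m/\log d$ exceed a large multiple of $d$ and $\min\{Q,m\}$ is at most a small multiple of $d^k$. The lower bound applies to all randomized learners, and the upper bound is attained in polynomial time. In particular, a query rule with $O(d\log d)$ bits, such as one based on margins and a diagonal matrix, improves on uniformly random queries by at most a logarithmic factor in the worst case. The same trade-off holds for any fixed number of classes.

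**Keywords** Online active learning · Sparse data · Memory lower bounds · Query by committee

## 1 Introduction

An online classifier receives instances one at a time and predicts the label of each. In the active version of the problem, it sees the true label only if it asks for it. When the instances are documents or URLs, the dimension $d$ is large and each instance has few nonzero features. Memory is then scarce as well, since even a $d\times d$ matrix may be too large to store.

Margin-based methods query with a probability that decreases with the confidence of the prediction (Cesa-Bianchi et al., 2006; Lu et al., 2016). Zhai et al. (2022) adapted them to sparse data. Their algorithms, D-ADA and D-AMD, keep a diagonal matrix and use it to favor instances with rare features. These algorithms store $O(d)$ numbers and have expected mistake bounds on arbitrary sequences. Their number of queries is left without an upper bound (Zhai et al., 2022, Remark 4). This raises two questions. Can a rule with so little memory have a good query bound? And how many labels can sparsity save when more memory is allowed?

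The baseline is to query uniformly at random. With $Q$ labels in $T$ rounds, this multiplies the supervised mistake bound on separable data by $T/Q$ (see Helmbold and Panizza, 1997; Cesa-Bianchi et al., 2005). In our setting it gives $O(dT/Q)$ mistakes.

Other lines of work do not answer these questions. Full-matrix methods have strong query bounds, but assume that the conditional mean of the label is linear (Dekel et al., 2012). For realizable i.i.d. data, the general bounds of Hanneke and Yang (2015) leave the label complexity anywhere between about $1/\varepsilon$ and $d/\varepsilon$ when the star number is large. Trade-offs between mistakes and abstentions concern a different protocol and do not charge for memory (Sayedi et al., 2010; Zhang and Chaudhuri, 2016; Blanchard et al., 2026). Hopkins et al. (2021) obtain bounded-memory active learners by allowing richer queries.

We consider instances with at most $k$ nonzero features and comparators with bounded weights, where $k\ge2$ and the weight bound are fixed. We make three contributions.

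1. We prove a lower bound for all learners, already on separable Boolean streams. For $n$ up to a small multiple of $d$, improving on the $dT/Q$ baseline by a factor $n$ requires $\Omega(dn^{k-1})$ bits and $\Omega(dn^{k-1})$ labels. Hence, when $d$ and $T/d$ are large, a learner with $O(d\log d)$ bits and $O(d)$ mistakes needs $\Omega(T/(\log d)^{1/(k-1)})$ labels.
2. We give a polynomial-time algorithm that attains this trade-off, apart from a factor $\log d$ in memory, and tolerates non-separable data. With unrestricted memory and large $d$ and $T/d$, the number of labels needed for $O(d)$ mistakes on separable streams is $\Theta(\min\{d^{1/k}T^{1-1/k},d^k\})$. To our knowledge, even this memory-free rate is new.
3. We extend both bounds to any fixed number of classes.

The proofs build on earlier ideas. The lower bound combines star sets (Dasgupta, 2005; Hanneke and Yang, 2015) with the Index problem of one-way communication (Kremer et al., 1999). Repeated copies of star points also appear in Devale et al. (2026). The algorithm is a form of query by committee (Freund et al., 1997), with a threshold on the dissenting mass as in Sayedi et al. (2010). It measures progress on a random subset of the features together with a small distinguished set. We take this idea from the proof by Campos and Samotij (2024) of the hypergraph container lemma (Balogh et al., 2015; Saxton and Thomason, 2015). We replace their hard-core partition function by an average of log-volumes, which makes the query rule efficiently computable.

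Section 2 fixes notation. Section 3 proves the lower and upper bounds for binary classification, and Sect. 4 treats several classes. Section 5 lists the remaining gaps.

## 2 Notation

We write $[T]=\{1,\dots,T\}$ and let $\mathrm{sgn}$ take values in $\{-1,+1\}$. A vector is *$k$-sparse* if it lies in $[-1,1]^d$ and has at most $k$ nonzero coordinates. Throughout, $d,k,B\ge2$, and the constants in $O$, $\Omega$ and $\Theta$ may depend on $k$ and $B$. Mutual information $\mathrm I(\cdot\,;\cdot)$ is measured in bits. The following sampling result is needed only for the running time.

**Claim** (Applegate and Kannan, 1991; Lovász and Vempala, 2007) *Let $g$ be a convex, $\Gamma$-Lipschitz function on $[-2B,2B]^p$, given by an evaluation oracle. One can sample from a distribution within total variation distance $\varepsilon$ of the density proportional to $e^{-g}$ in time polynomial in $p$, $B$, $\Gamma$ and $1/\varepsilon$.*

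## 3 The trade-off for binary classification

### 3.1 Problem definition

A sequence $(x_1,y_1),\dots,(x_T,y_T)$ of $k$-sparse instances and labels in $\{-1,+1\}$ is fixed in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and may then query $y_t$. Let $M$ be the number of mistakes over all rounds and $Z$ the number of queries.

The hinge loss of a comparator $u$ is $f_t(u)=\max\{0,1-y_tu^\top x_t\}$. Let $\Sigma_T(L)$ be the set of sequences for which some $u$ with $\|u\|_\infty\le B$ has $\sum_t f_t(u)\le L$. This is the norm that appears in the mistake bounds of Zhai et al. (2022). We call the sequences in $\Sigma_T(0)$ *separable*.

A learner has *memory $m$* if the state it carries between rounds takes at most $2^m$ values. We allow $m=\infty$. The learner has free access to the round number, the problem parameters and a read-only random string. Computation within a round is unrestricted.

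Let $M^*(Q,m,L)$ be the infimum of the worst-case value of $\mathbb E M$ on $\Sigma_T(L)$. The infimum is over learners with memory $m$ that satisfy $\mathbb EZ\le Q$ on every sequence in $\Sigma_T(L)$.

One lower bound is immediate. Present the $d$ unit vectors and then $\lfloor L\rfloor$ zero vectors, all with independent uniform labels. Truncate to $T$ rounds, or pad with copies of the first example. The sequence lies in $\Sigma_T(L)$, and every learner has
$$\mathbb EM\ge\tfrac12\min\{T,\,d+\lfloor L\rfloor\}.\tag{1}$$

### 3.2 A lower bound for all learners

**Theorem 1** *Let $N=\min\{Q,m\}$ satisfy $d\le N\le (d/2k)^k/108$. Suppose that a learner with memory $m$ has $\mathbb EZ\le Q$ on every sequence in $\Sigma_T(0)$. Then on some sequence in $\Sigma_T(0)$ with instances in $\{0,1\}^d$,*
$$\mathbb EM\ge\frac ck\cdot\frac{dT}{Q}\left(\frac dN\right)^{1/(k-1)},$$
*where $c>0$ is an absolute constant.*

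The stream in the proof draws its negative instances from a random set too large to learn or remember, and hides a few positive instances among them.

*Proof* **Parameters.** Put $\nu=(216kN/d)^{1/(k-1)}\ge1$, and let $n$ be the least even integer with $n\ge\nu$. The upper bound on $N$ gives $kn\le2k\nu\le d$. Set $K=\lfloor d/(kn)\rfloor$ and $h=n^k/2$. Then
$$\frac d{4k\nu}\le K\le d\le Q,\qquad Kh\ge\frac{dn^{k-1}}{4k}\ge54N.\tag{2}$$
Since $(216k)^{1/(k-1)}\le432$, it suffices to prove $\mathbb EM\ge KT/(288Q)$.

If $T<9Q$, this follows from (1). Otherwise set $s=\lceil8Q/K\rceil$ and $\rho=\lfloor T/(Ks)\rfloor$. Then $Ks\le9Q$ and $\rho\ge T/(18Q)$.

**The stream.** Take $K$ disjoint blocks of features, each consisting of $k$ groups of $n$ features. Each block supports $n^k=2h$ Boolean instances with exactly one feature from each of its groups. Arrange those of block $j$ in pairs $z_j(a,0),z_j(a,1)$ for $a\in[h]$.

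For each block $j$, draw independently and uniformly
$$\sigma_j\in\{0,1\}^h,\qquad \kappa_j\in[2s],\qquad a_{1j},\dots,a_{sj}\in[h].$$
Denote these draws together by $X_j$. The stream consists of *bursts* $(i,j)\in[s]\times[K]$ in lexicographic order. Burst $(i,j)$ is $\rho$ copies of the example
$$\begin{cases}\big(z_j(a_{ij},\,\sigma_j(a_{ij})),\,-1\big)&\text{if }i\ne\kappa_j,\\ \big(z_j(a_{ij},\,1-\sigma_j(a_{ij})),\,+1\big)&\text{if }i=\kappa_j.\end{cases}$$
Any remaining rounds repeat the last example.

Each block has at most one positive instance, and that instance never appears with a negative label. Give weight $1/k$ to the features of the positive instances and weight $-2+1/k$ to all other features. Positive instances score $1$. Negative instances score at most $(k-1)/k-2+1/k=-1$. So the stream is always separable.

**Alarms.** Fix the learner's random string. Let $Y_{ij}$ be its state just before burst $(i,j)$. Say that the burst raises an *alarm* if the learner queries during it or predicts $+1$ at least $\rho/2$ times. No label of the burst is seen before a query, so this event is determined by $Y_{ij}$ and the instance in the burst. Define
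$$\alpha_{ij}=\Pr(\text{alarm at }(i,j)\mid\kappa_j>i),\qquad\beta_{ij}=\Pr(\text{alarm at }(i,j)\mid\kappa_j=i),$$
and let $\bar\alpha,\bar\beta$ be their averages over $(i,j)$. We show that $\bar\beta-\bar\alpha\le1/2$.

Condition on $\kappa_j\ge i$. The earlier bursts then depend on neither $\kappa_j$ nor $a_{ij}$. Hence $(\sigma_j,Y_{ij})$, $a_{ij}$ and $\kappa_j$ are independent. Under this conditioning, let
$$\Delta_{ij}=\mathrm I(\sigma_j;Y_{ij}),\qquad \xi=\Pr\big(\sigma_j(a_{ij})=1\mid Y_{ij},a_{ij}\big).$$
The total variation distance between $(Y_{ij},a_{ij},\sigma_j(a_{ij}))$ and $(Y_{ij},a_{ij},1-\sigma_j(a_{ij}))$ is $\mathbb E|2\xi-1|$. By Pinsker's and Jensen's inequalities and the independence of the bits of $\sigma_j$,
$$\beta_{ij}-\alpha_{ij}\le\mathbb E|2\xi-1|\le\Big(\frac{2\ln2}h\sum_{a\in[h]}\mathrm I(\sigma_j(a);Y_{ij})\Big)^{1/2}\le\Big(\frac{2\ln 2}{h}\Delta_{ij}\Big)^{1/2}.\tag{3}$$

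We bound $\sum_j\Delta_{ij}$ in two ways. First, under the same conditioning, reveal the other blocks and the indices $a_{1j},\dots,a_{i-1,j}$. These are independent of $\sigma_j$, and given them, $Y_{ij}$ is a function of at most $i-1$ bits of $\sigma_j$. Thus $\Delta_{ij}\le s$ and $\sum_j\Delta_{ij}\le9Q$.

Second, the event $\kappa_j\ge i$ has probability at least $1/2$ and is determined by $X_j$. In terms of the unconditioned distribution,
$$\Delta_{ij}\le2\,\mathrm I\big(\sigma_j;Y_{ij}\mid\mathbb 1[\kappa_j\ge i]\big)\le2\,\mathrm I(X_j;Y_{ij})\le2\,\mathrm I(X_j;Y_{i1}\mid X_1,\dots,X_{j-1}).$$
The last step holds because the blocks are independent and $Y_{ij}$ is a function of $Y_{i1},X_1,\dots,X_{j-1}$. The state $Y_{i1}$ takes at most $2^m$ values, so the chain rule gives $\sum_j\Delta_{ij}\le2m$.

Together with (2), these bounds give $\sum_j\Delta_{ij}\le9N\le Kh/6$ for every $i$. Averaging (3) yields
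$$\bar\beta-\bar\alpha\le\sqrt{(\ln2)/3}<1/2.$$

**Mistakes.** Let $U^+$ count the positive bursts without an alarm, and let $U^-$ count the negative bursts with one. Since $\Pr(\kappa_j=i)=1/(2s)$ and $\Pr(\kappa_j>i)\ge1/2$,
$$\mathbb EU^+=K(1-\bar\beta)/2,\qquad\mathbb EU^-\ge Ks\bar\alpha/2.$$
Each burst counted by $U^+$ contains at least $\rho/2$ mistakes. So does each burst counted by $U^-$, unless it contains a query. Therefore
$$M\ge\frac\rho2\Big(U^++\max\{0,U^--Z\}\Big)\ge\frac\rho2\Big(U^++\frac{U^--Z}s\Big).$$
Taking expectations gives $\mathbb EM\ge\frac\rho2(K/4-\mathbb EZ/s)$.

Now average over the random string. Since $\mathbb EZ/s\le Q/s\le K/8$, we obtain $\mathbb EM\ge\rho K/16\ge KT/(288Q)$. Some fixed stream attains at least this average. ∎

### 3.3 The masked committee cascade

Our algorithm predicts with a Perceptron and passes each round down a chain of *filters*. A filter *keeps* a round if a mistake on it would be very informative. Few such mistakes can be observed, so a low query rate suffices for these rounds. The filter *forwards* the other rounds to the next level. To decide, it consults a committee whose members each see only the stored examples supported in a random set of features.

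**Losses.** Set
$$G=\lceil4kB\rceil,\qquad q=8kB,\qquad\theta=q^{-2k}/2,\qquad\lambda=\ln(1/\theta),\qquad\mathcal W=[-2B,2B]^d.$$
Let $\bar x_t$ be $x_t$ with each coordinate rounded toward zero to a multiple of $1/G$. Let $S_t$ be the support of $\bar x_t$, and define $\ell_t(w,y)=\max\{0,1-2yw^\top\bar x_t\}$.

Given $u$ with $\|u\|_\infty\le B$, call $w$ *close to $u$ on $A$* if $|w_i-u_i|\le1/(4k)$ for all $i\in A$. We use three properties.

* **(P1)** The function $\ell_t(\cdot,y)$ is convex and nonnegative, and $\max\{\ell_t(w,y),\ell_t(w,y')\}\ge1$ whenever $y\ne y'$.
* **(P2)** A uniform $w\in\mathcal W$ is close to $u$ on $A$ with probability $q^{-|A|}$.
* **(P3)** If $w$ is close to $u$ on $S_t$, then $\ell_t(w,y_t)\le2f_t(u)$.

The first two are immediate. The third follows from $|w^\top\bar x_t-u^\top x_t|\le1/4+kB/G\le1/2$.

**Filters.** A filter has parameters $\tau,\eta\in(0,1]$ and stores a list $\mathcal L$ of rounded examples. We index these by their rounds, which need not be stored. Each example $i$ is either a *surprise*, with weight $\omega_i=\lambda$, or a *confirmation*, with weight $\omega_i=\eta$. Let $F$ be the union of the supports of the surprises in $\mathcal L$.

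For $A\subseteq[d]$, define
$$g_A(w)=\sum_{i\in\mathcal L:\,S_i\subseteq A}\omega_i\,\ell_i(w,y_i),\qquad V(A)=\mathbb E_{w\sim\mathrm{Unif}(\mathcal W)}\,e^{-g_A(w)}.$$
Let $\pi_A$ be the distribution on $\mathcal W$ with density proportional to $e^{-g_A}$. Let the *mask* $R\subseteq[d]$ contain each feature independently with probability $\tau$. The *dissent* in round $t$ is
$$r_t=\mathbb E_R\,\mu_t(R\cup F\cup S_t),\qquad\text{where }\mu_t(A)=\pi_A\{w:\ell_t(w,\hat y_t)\ge1\}.$$
The filter's test is *valid* if it keeps the round only when $r_t\le\theta$ and forwards it only when $r_t\ge\theta/2$. Section 3.4 implements this test by sampling.

**The cascade.** The hyperparameters are $n=2^J$, for an integer $J\ge0$, and $D\ge d$. For $j\in[J+1]$, set
$$\tau_j=\frac{2^{j-1}}n,\qquad\eta_j=\frac1{j^2},\qquad p_j=\min\Big\{1,\frac{j^2\tau_jd}D\Big\},\qquad\delta_j=\frac{\tau_j^k\eta_j\theta}{4k\ln q}.$$
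Level $j\le J$ is a filter with parameters $\tau_j,\eta_j$. Level $J+1$ keeps every round that reaches it.

**Algorithm 1: Masked Committee Cascade (MCC)**

*Initialization.* Set $v=0\in\mathbb R^d$ and make all lists empty.

*Round $t$.* Predict $\hat y_t=\mathrm{sgn}(v^\top\bar x_t)$. Then, for $j=1,\dots,J+1$:

1. If $j\le J$, run the test of filter $j$.
2. With probability $p_j$, using a fresh coin, query $y_t$ and update as follows.
   * If $j\le J$, the round is forwarded and $y_t=\hat y_t$, add a confirmation to list $j$.
   * If $j\le J$, the round is kept and $y_t\ne\hat y_t$, add a surprise to list $j$.
   * If $j=J+1$ and $y_t\ne\hat y_t$, replace $v$ by the projection of $v+y_t\bar x_t$ onto $[-G,G]^d$.
3. If $j\le J$ and list $j$ has $a$ surprises and $b$ confirmations with $a+\delta_jb\ge\tau_jd$, erase that list.
4. If the round is kept, end the round.

A level uses a label only when its own coin asks for it.

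### 3.4 Theoretical analysis for MCC

**Theorem 2** *Consider any sequence of $T$ examples with $k$-sparse instances and any $u$ with $\|u\|_\infty\le B$. Let $L_u=\sum_tf_t(u)$. MCC can be implemented so that*
$$\mathbb EM\le16L_u+(4kB^2+4)D,\qquad\mathbb EZ\le\frac{dT}{nD}+O\Big(\Big(1+\frac{L_u}D\Big)dn^{k-1}\Big).$$
*It has memory $O(dn^{k-1}\log d)$. For fixed $k$ and $B$, its time per round is polynomial in $d$, $n$ and $\log T$.*

The main step is a bound on the contents of one list. We omit the level index.

**Lemma 1** *Suppose that a list is built from the empty list using valid tests, and contains $a$ surprises and $b$ confirmations. Then*
$$a+\delta b\le\frac{\tau d}2+6\sum_{\text{surprises }i}f_i(u)+\eta\sum_{\text{confirmations }i}f_i(u).$$

*Proof* Consider the potential $\Phi=\mathbb E_R[-\ln V(R\cup F)]$, which is zero for the empty list. By (P2) and (P3),
$$V(A)\ge q^{-|A|}\exp\Big(-2\sum_{i\in\mathcal L}\omega_if_i(u)\Big).$$
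Since $\mathbb E|R\cup F|\le\tau d+ka$, it follows that
$$\Phi\le(\tau d+ka)\ln q+2\sum_{i\in\mathcal L}\omega_if_i(u).\tag{4}$$
Also, $V(A)$ cannot increase when $A$ or the list grows. We now bound the increase of $\Phi$ at each addition.

*Adding a confirmation.* Here $y_t=\hat y_t$ and $r_t\ge\theta/2$. For $A\supseteq S_t$, the value $V(A)$ is multiplied by
$$\mathbb E_{\pi_A}e^{-\eta\ell_t(w,y_t)}\le1-(1-e^{-\eta})\mu_t(A)\le e^{-\eta\mu_t(A)/2}.$$
The event $S_t\subseteq R$ has probability at least $\tau^k$. Conditioned on it, $R$ has the unconditioned distribution of $R\cup S_t$. So $\Phi$ increases by at least
$$\tau^k\eta r_t/2\ge\tau^k\eta\theta/4=\delta k\ln q.$$

*Adding a surprise.* Here $y_t\ne\hat y_t$ and $r_t\le\theta$, and $F$ becomes $F\cup S_t$. Put $A=R\cup F\cup S_t$. By (P1), we have $\ell_t(w,y_t)\ge1$ outside a set of $\pi_A$-measure $\mu_t(A)$. In terms of the old list, the new value of $V(A)$ is therefore at most
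$$V(A)\big(\mu_t(A)+e^{-\lambda}\big)\le V(R\cup F)\big(\mu_t(A)+\theta\big).$$
By Jensen's inequality, $\Phi$ increases by at least $-\ln(r_t+\theta)\ge-\ln(2\theta)=2k\ln q$.

Thus $\Phi\ge(2a+\delta b)k\ln q$. Compare this with (4) and divide by $k\ln q$. The lemma follows from $k\ge2$, $k\ln q\ge2$ and $\lambda\le3k\ln q$. ∎

*Proof of Theorem 2* We first assume that all tests are valid.

**One filter.** Fix $j\le J$. A list that is erased has $a+\delta_jb\ge\tau_jd$. For such a list, the term $\tau_jd/2$ in Lemma 1 is at most half of the left side and can be absorbed. The final list has $a+\delta_jb<\tau_jd$. Summing over all lists of level $j$ gives
$$a_{\rm tot}+\delta_jb_{\rm tot}\le\tau_jd+12\sum_{\text{surprises }i}f_i(u)+2\eta_j\sum_{\text{confirmations }i}f_i(u).$$

Let $M^{(j)}$ be the number of mistakes on rounds kept at level $j$, and let $L^{(j)}$ be the loss of $u$ on those rounds. Let $P^{(j)}$ count the correctly predicted rounds that level $j$ forwards. The coin in Step 2 is drawn after the prediction and the test. Taking expectations and dividing by $p_j$ therefore gives
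$$\mathbb EM^{(j)}+\delta_j\mathbb EP^{(j)}\le\max\Big\{\tau_jd,\frac D{j^2}\Big\}+12\,\mathbb EL^{(j)}+\frac{2L_u}{j^2}.\tag{5}$$

**The last level.** At an update, $y_tv^\top\bar x_t\le0$. By (P3), $2y_tu^\top\bar x_t\ge1-2f_t(u)$. Since $2ku\in[-G,G]^d$, the update changes $\|v-2ku\|_2^2$ by at most
$$-4ky_tu^\top\bar x_t+k\le-k+4kf_t(u).$$
The initial value is at most $4k^2B^2d$. So the number of updates is at most $4kB^2d$ plus four times the loss of $u$ on them. Taking expectations, dividing by $p_{J+1}$ and using $d/p_{J+1}\le D$, we get
$$\mathbb EM^{(J+1)}\le4kB^2D+4\,\mathbb EL^{(J+1)}.\tag{6}$$

**Mistakes.** Each round is kept at exactly one level, so $\sum_jL^{(j)}=L_u$. Moreover, $\sum_{j\le J}\tau_j<1$ and $\sum_jj^{-2}<2$. Summing (5) and (6) gives
$$\mathbb EM\le16L_u+(4kB^2+3)D.$$

**Queries.** Level 1 makes $p_1T\le dT/(nD)$ queries in expectation. At most $P^{(j)}+M$ rounds reach level $j+1$. By (5) and the mistake bound, their expected number is $O((L_u+D)j^2\tau_j^{-k})$.

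Now $p_{j+1}\le2(j+1)^2\tau_jd/D$ and $\tau_j^{1-k}\le2^{1-j}n^{k-1}$. The expected number of queries at the later levels is therefore
$$O\Big(\Big(1+\frac{L_u}D\Big)dn^{k-1}\sum_{j\ge1}j^42^{-j}\Big),$$
and the series converges.

**Memory.** Since $\delta_j\le1$, Step 3 leaves fewer than $\tau_jd/\delta_j=O(j^22^{-j}dn^{k-1})$ examples in list $j$. Each takes $O(\log d)$ bits. The coordinates of $v$ are multiples of $1/G$ in $[-G,G]$, so $v$ takes $O(d)$ bits. These bounds hold whether or not the tests are valid.

**Implementing the tests.** Draw a mask $R$. Use the Claim to draw $w$ from $\pi_{R\cup F\cup S_t}$, up to total variation error $\theta/8$. This takes polynomial time, because each $g_A$ is convex and $O(dn^{k-1})$-Lipschitz.

Repeat this independently $O(\theta^{-2}\log(2(J+1)T))$ times. Forward the round exactly when at least a fraction $3\theta/4$ of the samples have $\ell_t(w,\hat y_t)\ge1$. By Hoeffding's inequality, the observed fraction is within $\theta/4$ of $r_t$, except with conditional probability at most $1/((J+1)T^2)$. Whenever it is, the test is valid.

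Couple this run with one that reverses every invalid outcome. All tests in the second run are valid, and the two runs differ with probability at most $1/T$. Since $M,Z\le T$, sampling adds at most $1$ to each expectation. ∎

We can now state the trade-off.

**Theorem 3** *There is a constant $c_0=c_0(k,B)$ with the following property. Suppose that $T\ge L+d$, $Q\ge c_0d$, $m\ge c_0d\log d$ and $\min\{Q,m\}\le(d/2k)^k/108$. Define*
$$\Psi(N)=L+d+\frac{dT}Q\Big(\frac dN\Big)^{1/(k-1)}.$$
*Then*
$$M^*(Q,m,L)=\Omega\big(\Psi(\min\{Q,m\})\big),\qquad M^*(Q,m,L)=O\big(\Psi(\min\{Q,m/\log d\})\big),$$
*and MCC attains the upper bound.*

*Proof* The lower bound follows from (1) and Theorem 1, since $\Sigma_T(0)\subseteq\Sigma_T(L)$.

For the upper bound, let $n\ge1$ be the largest power of two with $c_0dn^{k-1}\le\min\{Q,m/\log d\}$. Set $D=L+d+2dT/(nQ)$. Theorem 2 gives $\mathbb EZ\le Q/2+O(dn^{k-1})$ and memory $O(dn^{k-1}\log d)$. Both budgets are met if $c_0$ is large enough. Finally, $\mathbb EM=O(D)$, which has the required order by the maximality of $n$. ∎

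**Remark 1** (Diagonal rules) Suppose that $d$ is large and $T$ is polynomial in $d$. On Boolean instances, with subgradients chosen in $\{0,-y_tx_t\}$, the state of D-ADA is determined by $2d$ integers of absolute value at most $T$. It therefore has $O(d\log d)$ bits. So does the state of D-AMD when run with $O(\log d)$-bit numbers.

By Theorem 1, whatever the hyperparameters, worst-case guarantees of $\bar M$ mistakes and $Q\ge d$ labels for either algorithm must satisfy
$$\bar M\,Q=\Omega\big(dT/(\log d)^{1/(k-1)}\big).$$
For $Q\le T$, a Perceptron with uniformly random queries already achieves $\bar MQ=O(dT)$ on separable streams. This is MCC with $n=1$. So the query bound left open by Zhai et al. (2022) cannot beat random sampling by more than this logarithmic factor in the worst case. This does not conflict with the gains they observe on particular datasets.

**Remark 2** (Full matrices) For $k\ge3$ and large $d$, Theorem 1 also covers $m=O(d^2\log d)$. A learner that stores a full correlation matrix at this precision improves on $dT/Q$ by a factor of at most $O((d\log d)^{1/(k-1)})$.

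**Remark 3** (Unrestricted memory) Take $D=d$ and $n\approx(T/d)^{1/k}$ in Theorem 2. On separable streams with $T\ge d$, this gives $O(d)$ mistakes with $O(d^{1/k}T^{1-1/k})$ labels.

There are also only $O(d^k)$ rounded instances, and on a separable stream each determines its label. Querying each once and storing the answers simulates the fully supervised Perceptron with $O(d^k)$ labels and bits. This shows that the upper limit on $N$ in Theorem 1 has the right order.

Conversely, suppose that a learner makes $O(d)$ mistakes and that $d$ and $T/d$ are large enough. Theorem 1 with budget $d$ shows that it needs $Q>d$. Applied with $m=\infty$, the theorem then gives either $Q=\Omega(d^k)$ or $Q=\Omega(d^{1/k}T^{1-1/k})$. The label complexity is therefore $\Theta(\min\{d^{1/k}T^{1-1/k},d^k\})$.

## 4 Extension to several classes

### 4.1 Problem setting

Let the labels lie in $[C]$ for a fixed $C\ge2$. A comparator is now a matrix $U=[u^{(1)},\dots,u^{(C)}]$ with entries in $[-B,B]$. Its loss is
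$$f_t(U)=\max\Big\{0,\,1-\min_{c\ne y_t}(u^{(y_t)}-u^{(c)})^\top x_t\Big\}.$$
The other definitions of Sect. 3.1 are unchanged.

### 4.2 Multiclass MCC

Set $G=\lceil8kB\rceil$, $q=(16kB)^C$ and $\mathcal W=[-2B,2B]^{d\times C}$. Define $\theta$, $\lambda$ and $\delta_j$ from $q$ as before, and use the loss
$$\ell_t(W,y)=\max\Big\{0,\,1-2\min_{c\ne y}(w^{(y)}-w^{(c)})^\top\bar x_t\Big\}.$$
The predictor $v$ has one column per class and predicts a class of highest score on $\bar x_t$. An update adds $\bar x_t$ to column $y_t$, subtracts it from column $\hat y_t$, and projects all entries onto $[-G,G]$.

### 4.3 Theoretical analysis

**Theorem 4** *For fixed $C$, Theorems 1–3 hold in the multiclass setting, with $4kB^2$ replaced by $8kB^2C$ in Theorem 2. The implied constants and $c_0$ may also depend on $C$.*

*Proof* Every sequence used for (1) and Theorem 1 has a comparator with $y_tu^\top x_t\ge0$ in all rounds. Identify the labels $+1,-1$ with the classes $1,2$, and take $U=[u,-u,0,\dots,0]$. Then $f_t(U)\le f_t(u)$. Predicting any other class is always a mistake, so the lower bounds carry over.

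For the upper bound, (P1) holds because the margin is concave in $W$ and two classes cannot both have positive margin. Call $W$ close to $U$ on $A$ if all entries in the rows indexed by $A$ differ by at most $1/(8k)$. This gives (P2). Closeness and rounding together change each class score by at most $1/4$, and hence the margin by at most $1/2$. This gives (P3). Lemma 1 and (5) use only these properties.

An update of $v$ has squared Frobenius norm at most $2k$ and nonpositive inner product with $v$. It therefore changes $\|v-4kU\|_F^2$ by at most $-2k+8kf_t(U)$. The initial value is at most $16k^2B^2Cd$. This proves (6) with $8kB^2C$ in place of $4kB^2$. The remaining steps are unchanged. ∎

## 5 Conclusion

For fixed sparsity $k$ and bounded comparator weights, and within the range of Theorem 3, improving on random queries by a factor $n$ costs about $dn^{k-1}$ in both labels and memory. Diagonal methods are therefore limited to a logarithmic worst-case gain, while a learner that stores selected examples achieves a polynomial one.

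Three gaps remain. The memory bounds differ by a factor $\log d$. The dependence on $k$, $B$ and $C$ is not tight, and MCC multiplies the comparator's loss by $16$, where the bounds of Zhai et al. (2022) have coefficient $1$. Finally, log-concave sampling is far slower than a diagonal update, and we do not know whether the trade-off can be attained in polylogarithmic time per round.

## References

Applegate, D., & Kannan, R. (1991). Sampling and integration of near log-concave functions. In *Proceedings of STOC* (pp. 156–163).

Balogh, J., Morris, R., & Samotij, W. (2015). Independent sets in hypergraphs. *Journal of the American Mathematical Society, 28*, 669–709.

Blanchard, M., Edelman, E., Goel, S., Narayanan, S., & Yu, J. (2026). Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.

Campos, M., & Samotij, W. (2024). Towards an optimal hypergraph container lemma. arXiv:2408.06617.

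Cesa-Bianchi, N., Gentile, C., & Zaniboni, L. (2006). Worst-case analysis of selective sampling for linear classification. *Journal of Machine Learning Research, 7*, 1205–1230.

Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory, 51*, 2152–2162.

Dasgupta, S. (2005). Coarse sample complexity bounds for active learning. In *Advances in Neural Information Processing Systems 18*.

Dekel, O., Gentile, C., & Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research, 13*, 2655–2697.

Devale, T., Phillips, R., & Ramaswami, A. (2026). Self-directed apple tasting. arXiv:2611.06677.

Freund, Y., Seung, H. S., Shamir, E., & Tishby, N. (1997). Selective sampling using the query by committee algorithm. *Machine Learning, 28*, 133–168.

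Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research, 16*, 3487–3602.

Helmbold, D., & Panizza, S. (1997). Some label efficient learning results. In *Proceedings of COLT* (pp. 218–230).

Hopkins, M., Kane, D., Lovett, S., & Moshkovitz, M. (2021). Bounded memory active learning through enriched queries. In *Proceedings of COLT* (pp. 2358–2387).

Kremer, I., Nisan, N., & Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity, 8*, 21–49.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms, 30*, 307–358.

Lu, J., Zhao, P., & Hoi, S. C. H. (2016). Online passive-aggressive active learning. *Machine Learning, 103*, 141–183.

Saxton, D., & Thomason, A. (2015). Hypergraph containers. *Inventiones Mathematicae, 201*, 925–992.

Sayedi, A., Zadimoghaddam, M., & Blum, A. (2010). Trading off mistakes and don't-know predictions. In *Advances in Neural Information Processing Systems 23*.

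Zhai, T., Koriche, F., Gao, Y., Zhu, J., & Li, B. (2022). Online active classification via margin-based and feature-based label queries. *Machine Learning, 111*, 2323–2348.

Zhang, C., & Chaudhuri, K. (2016). The extended Littlestone's dimension for learning with mistakes and abstentions. In *Proceedings of COLT*. arXiv:1604.06162.
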